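# Single-Server Pliable Private Information Retrieval With Side Information Counts Unknown to the Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pliable private information retrieval with unidentified side information (PPIR-USI), a user who holds some messages of each class retrieves a new message from a class that must remain secret. Obead, Lin, and Rosnes found the linear single-server capacity when the number of messages held in each class is fixed. We ask how much can be saved when the server does not know which of these counts belongs to which class. The classes have equal size and recovery is error-free. The query must be independent of the desired class, and it may depend on the side information only through the counts. We determine the scalar-linear capacity of this model for all parameters. It can exceed the earlier rate by an unbounded factor. We then construct a tensor-product code that beats all scalar-linear codes by a factor approaching $e/(e-1)$, and we prove that no code, linear or not, gains more. Under a divisibility condition, this code achieves the capacity whenever the classes are sufficiently large or the nearly complete classes have at most two different counts.

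**Index Terms.** Capacity, interference alignment, pliable index coding, private information retrieval, side information.

## I. Introduction

A subscriber to a content library often wants something new from a category rather than a particular item, and the category is what she wishes to hide. Pliable private information retrieval (PPIR) [2] models this situation. Obead, Lin, and Rosnes [1] added unidentified side information: the user holds $k_i$ of the $\mu_i$ messages of class $i$ but does not know their positions in the database. With $\Gamma$ classes and one server, they found the optimal linear download to be

$$\sum_{i=1}^{\Gamma}\min\{k_i+1,\mu_i-k_i\}\tag{1}$$

messages. Without side information, $\Gamma$ messages suffice.

In the converse of [1], the counts $k_i$ are fixed parameters and hence known to the server. In the scheme of [1], they are the query. A server that has to be told the counts is weaker than the converse assumes, and the user can exploit this. She can have the desired class mixed with classes that she has almost completed, and have the other classes mixed in the same pattern as decoys. She cannot say which messages she lacks, so the code must cancel interference from unknown positions.

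We determine how far this idea goes for classes of equal size, when the query must hide the demand but may carry information about the counts. Theorem 1 gives the optimal download of scalar-linear codes, which are the codes treated by the converse of [1]. Theorem 2 gives the optimal download of arbitrary codes, under the conditions mentioned in the abstract. Theorem 3 needs none of those conditions. It shows that the ratio of the two downloads is at most $e/(e-1)$, and that this constant is best possible.

The closest earlier result is the Partition and Code theorem of Kadhe *et al.* [3], which is the case of one message per class. Our query and our greedy converse extend theirs. In that case scalar codes are optimal. Rayer, Rajput, and Rajan [4] also protect only the desired class, but their gain comes from identifiable side information. ZivariFard and Chou [5] study PIR with noisy side information in which the assignment of noise levels to files is unknown to the server. They require this assignment to remain private.

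Within a class we use the pliable index codes of [6], as [1] does. The converse uses a set-intersection lemma of Frankl and Katona [8], which also underlies the single-class converse of Liu and Tuninetti [7]. Giving each subgroup its own tensor axis is a device from regenerating codes [9], [10]. Exponential clocks are a known route to the constant $1-1/e$ in submodular maximization [11].

### A. Notation

We write $[a]=\{1,\dots,a\}$, $[a:b]=\{a,\dots,b\}$, and $x^+=\max\{x,0\}$. Adding or removing one element of a set $T$ is written $T+\theta$ or $T-\theta$. For a set function $g$, let $g(X\mid T)=g(X\cup T)-g(T)$. Entropy is measured in symbols of the finite field $\mathbb F$.

## II. Definitions and Problem Statement

### A. System Model

The server stores $f=\Gamma\mu$ independent messages $W^{(1)},\dots,W^{(f)}$, each uniform on $\mathbb F^L$. Their indices are partitioned into $\Gamma\ge2$ classes $\mathcal M_1,\dots,\mathcal M_\Gamma$ of a public size $\mu$. The user holds the messages $W^S$, where $S\subseteq[f]$, and desires class $V$. Her *deficit* in class $i$ is $U_i=|\mathcal M_i\setminus S|=\mu-k_i$.

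An instance is specified by a *type* $(u_0;u_1,\dots,u_{\Gamma-1})$, with $1\le u_0\le\mu$ and $0\le u_1\le\dots\le u_{\Gamma-1}\le\mu$. The class $V$ is uniform on $[\Gamma]$ and has deficit $u_0$. The other deficits are assigned to the other classes uniformly at random. Given $V$ and $U=(U_1,\dots,U_\Gamma)$, the set $S$ is uniform among the sets with these deficits. The server knows only the type.

### B. Problem Statement

The user sends a query $Q$, with $(V,S,Q)$ independent of the messages. The answer $A$ is a function of $Q$ and the messages. We impose two requirements.

**Recovery.** For every realization of $(V,S,Q)$ of positive probability, there is an index $\theta\in\mathcal M_V\setminus S$ such that $W^{(\theta)}$ is a function of $(A,W^S)$.

**Privacy.**
$$I(V;Q)=0,\qquad I(S;Q\mid V,U)=0.\tag{2}$$

The second equation expresses that the side information is unidentified when the query is formed. For decoding, the user must locate her messages within the code, as she must for the maximum distance separable (MDS) codes in [1]. A header listing the message labels permits this. Its length does not depend on $L$ and is not counted.

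**Definition 1.** The download of a scheme is $H(A\mid Q)/L$. Its infimum over all schemes, fields, and message lengths is $D^*$, and the capacity is $1/D^*$. A scheme is *scalar-linear* if the server applies one matrix, determined by the query, to the $\ell$-th symbols of the messages for every $\ell\in[L]$, as in [1, Def. 2]. The infimum over these schemes is $D_{\rm sc}$.

## III. Main Results

The cost of the desired class in (1) is
$$\rho=\min\{\mu-u_0+1,\;u_0\}.$$
Call an undesired class *nearly complete* if its deficit is below $\rho$. Let $d_1<\dots<d_s$ be the distinct deficits of the nearly complete classes. Put $d_0=0$, $d_{s+1}=\rho$, and $w_j=d_{j+1}-d_j$ for $j\in[0:s]$. Finally, put
$$N_0=1,\qquad N_j=1+|\{i\ge1:u_i\le d_j\}|\quad(j\in[s]).$$

**Theorem 1.** For every type,
$$D_{\rm sc}=\min_{m\in[\Gamma]}\Psi(m),\qquad \Psi(m)=\rho m+\sum_{j=0}^s w_j(\Gamma-mN_j)^+.$$

**Theorem 2.** Let
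$$\Phi=\int_0^\rho\ \prod_{i\ge1:\,u_i<x}\frac{\rho-x}{\rho-u_i}\,dx.\tag{3}$$

1. If $N_1\mid N_2\mid\dots\mid N_s\mid\Gamma$, then a vector-linear scheme has download at most $\Gamma\Phi$.
2. We have $D^*\ge\Gamma\Phi$ if $s\le2$, and also, for any $s$, if
$$\mu\ge\Gamma u_0^2\prod_{i\ge1:\,u_i<u_0}\binom{u_0}{u_i}.\tag{4}$$
3. For every type, $D^*\ge(1-\varepsilon)\Gamma\Phi$, where $\varepsilon=(u_0-1)/(\mu-\rho+1)$.

In particular, the capacity is $1/(\Gamma\Phi)$ whenever parts 1 and 2 both apply.

**Theorem 3.** For every type,
$$(1-1/e)\,D_{\rm sc}\le D^*\le D_{\rm sc}.$$
The constant $1-1/e$ cannot be increased, even if all deficits are required to be positive.

**Example 1.** Take $\Gamma=4$, $\mu=3$, and the type $(2;0,1,1)$. Coding each class separately costs $\Gamma\rho=8$, while $D_{\rm sc}=4$ and $D^*=7/2$.

For the optimal code, let $L=2$. The user pairs her desired class with the class she holds completely, and she pairs the other two classes. She sends the two pairs $\{a,b\}$ and $\{c,d\}$ in random order. Write $a_i[j]$ for the $j$-th symbol of the $i$-th message of class $a$. The server forms the eight sums
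$$a_i[j]+b_j[i],\qquad c_i[j]+d_j[i],\qquad i,j\in[2],$$
and sends the seven differences between the first sum and the others.

Suppose she desires $a$. She holds some $c_i$ and some $d_j$ with $i,j\in[2]$. She therefore knows one of the sums, and hence all eight. Since she holds class $b$, she obtains $a_1$ and $a_2$, and at least one of them is new.

**Remark 1.** To compare with (1), assign fixed counts $k_1,\dots,k_\Gamma<\mu$ to the classes uniformly at random, and let $V$ be uniform and independent of them. The scheme of [1] satisfies (2) under this prior. The prior is a mixture of types, and (1) is exactly the average of $\Gamma\rho$ over them. The type is independent of $V$, so the user may announce it and run the best scheme for that type.

If $s=0$, then $D^*=\Gamma\rho$. If $s\ge1$, then $\Psi(\Gamma-1)=\rho(\Gamma-1)+d_1<\Gamma\rho$. Thus a type admits a saving exactly when it has a nearly complete class.

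The saving is unbounded. Let half of the classes have deficit $1$ and the rest deficit $u$, where $2\le u\le(\mu+1)/2$. Then (1) equals $\Gamma(u+1)/2$. The two types cost at most $\Gamma$ and $\Psi(2)=\Gamma+2u-2$, with average $\Gamma+u-1$. For fixed $u$ and large $\Gamma$, almost all of the penalty relative to PPIR disappears.

**Remark 2.** These results do not contradict [1, Thm. 1], in which $U$ is fixed. Both our query and that of [1] carry information about $U$. As with the demand privacy of [3], our guarantee concerns a server that does not learn $U$ from another source.

The proofs use a finite form of (3). Define
$$r_j=\frac{\rho-d_{j+1}}{\rho-d_j},\qquad z_0=\rho,\qquad z_{j+1}=z_jr_j^{N_j}\quad(j\in[0:s]),$$
so that $z_{s+1}=0$. On $(d_j,d_{j+1})$ the integrand of (3) equals $z_j(\rho-x)^{N_j-1}/(\rho-d_j)^{N_j}$. Therefore
$$\Phi=\sum_{j=0}^s\frac{z_j-z_{j+1}}{N_j}.\tag{5}$$

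## IV. Converse Proofs of Theorems 1–3

Fix a query value $q$ of positive probability. By (2), for each $v\in[\Gamma]$ there is a deficit vector $u^{(v)}$ such that every side information set with these deficits occurs with positive probability together with $V=v$ and $Q=q$. Call $T\subseteq[f]$ *$v$-admissible* if $T\cap\mathcal M_v=\emptyset$ and $|T\cap\mathcal M_i|\le u_i^{(v)}$ for all $i\ne v$.

Define
$$g(T)=\tfrac1L\,H\big(A\mid W^{[f]\setminus T},Q=q\big).$$
For $\theta\notin T$, independence of the messages gives
$$g(\theta\mid T)=1-\tfrac1L\,H\big(W^{(\theta)}\mid A,W^{[f]\setminus(T+\theta)},Q=q\big).\tag{6}$$
This increment lies in $[0,1]$ and does not increase as $T$ grows. Hence $g$ is monotone and submodular, and $g(\emptyset)=0$. The download is the average of $g([f])$ over $q$, so it suffices to bound $g([f])$ from below.

**Lemma 1.** Let $T$ be $v$-admissible, and let $R\subseteq\mathcal M_v$ with $|R|<\rho$. Then $g(\theta\mid T\cup R)=1$ for all but at most $u_0-1$ indices $\theta\in\mathcal M_v\setminus R$. Consequently, some $B\subseteq\mathcal M_v\setminus R$ satisfies $g(B\mid T\cup R)=|B|=\rho-|R|$.

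The proof is in Appendix A. We mostly use the case $R=\emptyset$:

**(P)** For every $v$-admissible $T$, some $B\subseteq\mathcal M_v$ satisfies $g(B\mid T)=|B|=\rho$.

### A. Scalar-Linear Schemes

For $n\in[\Gamma]$, let
$$\varphi(n)=\rho+\sum_{i=1}^{n-1}\min\{u_i,\rho\}=\rho+\sum_{j=0}^s w_j(n-N_j)^+.$$
The two expressions agree because $\min\{u_i,\rho\}=\sum_{j:N_j\le i}w_j$. If positive integers $n_1,\dots,n_m$ sum to $\Gamma$, then
$$\varphi(n_1)+\dots+\varphi(n_m)\ge\Psi(m),\tag{7}$$
with equality when any two of them differ by at most one.

**Converse Proof of Theorem 1:** For a scalar-linear scheme, $g$ is the rank function of the column matroid of the encoding matrix. Write $\mathcal M_I=\bigcup_{i\in I}\mathcal M_i$, and let $v\in I\subseteq[\Gamma]$. The matroid intersection theorem [12], applied with a partition matroid, states that the largest rank of a $v$-admissible subset of $\mathcal M_{I-v}$ is
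$$\min_{J\subseteq I-v}\Big[g\big(\mathcal M_{I\setminus(J+v)}\big)+\sum_{i\in J}u_i^{(v)}\Big].$$
Apply (P) to a subset of this rank. For a minimizing $J$ we obtain
$$g(\mathcal M_I)\ge g\big(\mathcal M_{I\setminus(J+v)}\big)+\varphi(|J|+1).$$
Start with $I=[\Gamma]$ and repeat until no class is left. By (7), $g([f])\ge\Psi(m)$, where $m$ is the number of steps. ∎

### B. Arbitrary Schemes

In general, $g$ is not a matroid rank function. We replace matroid intersection by a random process.

A *slot* is a pair $(i,j)\in[\Gamma]\times[0:s]$. It has class $i$, level $j$, and width $w_j$. Class $v$ *covers* $(i,j)$ if $i=v$, or if $j\ge1$ and $u_i^{(v)}\le d_j$. Three facts follow from the definitions:

- Class $v$ covers exactly $N_j$ slots of level $j$.
- If $v$ covers $(i,j)$, it covers $(i,j')$ for all $j'>j$.
- For $i\ne v$, the slots of class $i$ not covered by $v$ have total width $\min\{u_i^{(v)},\rho\}$.

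**Definition 2 (Sweep).** Let $p_0,\dots,p_{s-1}\in[0,1)$ and $p_s=1$. List the slots from level $s$ down to level $0$, with each level in an independent uniformly random order. Mark each slot of level $j$ independently with probability $p_j$. Then scan the list, starting with no leaders. On reaching a marked slot $(v,j)$ that no leader covers, make $v$ a *leader*. Let $\Lambda$ be the final number of leaders.

**Lemma 2.**

(a) If $p_j=w_j/\rho$ for $j<s$, then $g([f])\ge\rho\,\mathbb E\Lambda$. This holds for every monotone submodular $g$ that satisfies $g(\emptyset)=0$ and (P).

(b) If $p_j=w_j/(\rho-d_j)$ for $j<s$, then $g([f])\ge(1-\varepsilon)\rho\,\mathbb E\Lambda$. Under (4), the factor $1-\varepsilon$ can be omitted.

The proof is in Appendix B.

To estimate $\mathbb E\Lambda$, run level $j$ in continuous time. Give its slots independent exponential clocks of rate one. Treat the slots that ring before time $\tau_j=-\ln(1-p_j)$ as marked, and scan them as they ring. Here $\tau_s=\infty$. Unmarked slots have no effect, so the leaders have the same distribution as before.

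Let $\Lambda_t$ be the total number of leaders at time $t$ of level $j$. A slot that has rung is covered, and at least $(\Gamma-N_j\Lambda_t)^+$ slots of the level are uncovered. Each uncovered slot produces a leader at rate one. Thus
$$\frac{d}{dt}\,\mathbb E\Lambda_t\ge\mathbb E\,(\Gamma-N_j\Lambda_t)^+\qquad(0\le t<\tau_j).\tag{8}$$
Let $\lambda_j$ be the expected number of leaders at the end of level $j$. Then $\lambda_0=\mathbb E\Lambda$, and we put $\lambda_{s+1}=0$.

**Converse Proof of Theorem 2:** Take $p_j=w_j/(\rho-d_j)=1-r_j$. Dropping the positive part in (8) and integrating gives
$$\lambda_j\ge\big(1-r_j^{N_j}\big)\frac{\Gamma}{N_j}+r_j^{N_j}\lambda_{j+1}.$$
Multiply by $z_j$ and sum over $j$. By (5), $\rho\lambda_0\ge\Gamma\Phi$. Lemma 2(b) now proves part 3, and it proves part 2 under (4).

If $s\le1$, or if $s=2$ and $d_1=0$, then $d_j=0$ for every $j<s$. The probabilities in the two parts of Lemma 2 then coincide, and Lemma 2(a) gives $g([f])\ge\Gamma\Phi$.

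It remains to treat $s=2$ with $d=d_1>0$. All deficits are at least $d$. By (P), we can successively choose $d$-sets $R_i\subseteq\mathcal M_i$ with $g(R_i\mid R_1\cup\dots\cup R_{i-1})=d$. Their union $R$ has $g(R)=\Gamma d$.

By Lemma 1, the function $g(\cdot\mid R)$ on the classes $\mathcal M_i\setminus R_i$ satisfies (P) with $\rho$ and all deficits reduced by $d$. This reduction makes $d_1$ zero and changes the integral (3) to $\Phi-d$. The preceding case, which used only Lemma 2(a), yields $g([f])\ge\Gamma d+\Gamma(\Phi-d)=\Gamma\Phi$. ∎

**Converse Proof of Theorem 3:** Let $m^*$ minimize $\Psi$ on $[\Gamma]$, and write $\psi_j(m)=(\Gamma-mN_j)^+$ and $a_j=\psi_j(m^*)$. Since $\Psi(0)=\Psi(\Gamma)<\Psi(\Gamma+1)$, we have $\Psi(m^*\pm1)\ge\Psi(m^*)$. Hence there is an $\alpha\in[0,1]$ for which the numbers
$$b_j=\alpha\big(\psi_j(m^*-1)-a_j\big)+(1-\alpha)\big(a_j-\psi_j(m^*+1)\big)\ge0$$
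satisfy $\sum_jw_jb_j=\rho$. By convexity, $\psi_j(m)\ge a_j+b_j(m^*-m)$ for every integer $m$.

Use the probabilities of Lemma 2(a), for which $\tau_j\ge w_j/\rho$ at every level. By (8),
$$\frac{d}{dt}\,\mathbb E\Lambda_t\ge a_j+b_j(m^*-\mathbb E\Lambda_t).$$
Integrate up to time $w_j/\rho$. The number of leaders cannot decrease afterwards, so
$$\lambda_j\ge e^{-b_jw_j/\rho}\lambda_{j+1}+\int_0^{w_j/\rho}(a_j+m^*b_j)e^{-b_jx}\,dx.$$

Let $a$ and $b$ be the step functions on $[0,1)$ that equal $a_j$ and $b_j$ on $[d_j/\rho,d_{j+1}/\rho)$. Put $\beta(x)=\int_0^xb$. Then $\beta(1)=1$ and $\int_0^1be^{-\beta}=1-1/e$. Unrolling the recurrence gives
$$\lambda_0\ge(1-1/e)\,m^*+\int_0^1ae^{-\beta}.\tag{9}$$

The indices with $a_j>0$ form an initial segment of $[0:s]$. On this segment,
$$b_j/a_j=\alpha N_j/a_j+(1-\alpha)\min\{N_j/a_j,1\}$$
is positive and nondecreasing in $j$. Therefore $a=hb$ for a nonincreasing function $h\ge0$. The function $e^{-\beta}$ is also nonincreasing. Chebyshev's integral inequality for the probability measure $b(x)\,dx$ gives
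$$\int_0^1ae^{-\beta}\ge(1-1/e)\int_0^1a.$$
Since $\rho\int_0^1a=\sum_jw_ja_j$, Lemma 2(a) and (9) give $g([f])\ge(1-1/e)\Psi(m^*)$. By Theorem 1, this equals $(1-1/e)D_{\rm sc}$. ∎

## V. Achievability of Theorems 1–3

Both schemes use three ingredients.

**Inner code.** As in [1], the server first applies a fixed map $E_0:\mathbb F^\mu\to\mathbb F^\rho$ to each class, at each symbol position. If $\rho=\mu-u_0+1$, this map selects the first $\rho$ messages. Otherwise it is a $u_0\times\mu$ matrix in which any $u_0$ columns are independent. In either case, the inner codewords of the desired class give the user a new message.

**Generic maps.** For a linear code $E$ and a set $T$ of messages, let $E[T]$ be the space of codewords obtained when all messages outside $T$ are zero. A user who lacks exactly the messages in $T$ knows the codeword modulo $E[T]$. She can therefore recover it from any linear map that is injective on $E[T]$.

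Given finitely many subspaces $X\subseteq\mathbb F^K$ and $n\le K$, call a surjection $\mathbb F^K\to\mathbb F^n$ *generic* if it has rank $\min\{\dim X,n\}$ on each $X$. Each condition is ensured by the nonvanishing of a nonzero polynomial of degree at most $n$ in the matrix entries. A generic map thus exists once $|\mathbb F|$ exceeds a bound depending only on $n$ and the number of subspaces. We fix a field large enough for all uses below.

**Query.** The query assigns the classes to positions $1,\dots,\Gamma$. The user puts $V$ at a uniformly random position. She sorts the other classes by deficit, breaking ties uniformly at random. She then places them in the remaining positions, in an order that depends only on the position of $V$.

Given $V$, the sorted list is a uniformly random ordering of the other classes. Hence the query is uniform over all $\Gamma!$ assignments for every value of $V$. It uses $S$ only through $U$, so (2) holds.

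### A. The Scalar Scheme

Divide the positions into $m$ fixed intervals whose sizes differ by at most one. The user fills the rest of the interval of $V$ with the classes of smallest deficit. For an interval of $n$ classes, the server concatenates their inner codewords. It sends the image under a map $\mathbb F^{n\rho}\to\mathbb F^{\varphi(n)}$ that is generic for all spaces $E[T]$ of the concatenated code.

In the user's interval, the desired class contributes at most $\rho$ to $\dim E[T]$, and a class of deficit $u_i$ contributes at most $\min\{u_i,\rho\}$. The total is at most $\varphi(n)$, so she recovers the inner codewords. By the equality case of (7), the download is at most $\Psi(m)$. This completes the proof of Theorem 1. ∎

### B. The Tensor Scheme

Assume $N_1\mid\dots\mid N_s\mid\Gamma$. For each $j\in[0:s]$, divide the positions into consecutive intervals of length $N_j$, called *$j$-groups*. For each $j\in[s]$, the user has $N_j-N_{j-1}$ undesired classes of deficit $d_j$. She places them in the $j$-group of $V$, outside the $(j-1)$-group of $V$.

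We recursively define a linear code $E_j$ for a $j$-group, with message length $L_j$ and output length $\ell_jL_j$. The inner code $E_0$ has $L_0=1$ and $\ell_0=\rho$.

Suppose that $E_j$ has been defined and $j<s$. By repeating it on separate symbols, we may assume that $Z=z_{j+1}L_j$ is a positive integer. Put $K=\ell_jL_j$ and $n=N_{j+1}/N_j$. The length recursion (10) below gives $\ell_j\ge z_j$ by induction, so $Z\le K$. Choose $P:\mathbb F^K\to\mathbb F^{K-Z}$ generic for all spaces $E_j[T]$. Choose $P':\mathbb F^K\to\mathbb F^Z$ such that $(P,P')$ is invertible.

A $(j+1)$-group consists of $n$ subgroups, each a $j$-group. Set $L_{j+1}=L_jZ^{n-1}$, and split each message into $Z^{n-1}$ pieces of length $L_j$. In subgroup $a\in[n]$, index the pieces by tuples $i_{-a}=(i_b)_{b\ne a}$ with entries in $[Z]$. Let $c_a(i_{-a})$ be the $E_j$-codeword of the pieces with this index. The code $E_{j+1}$ outputs all vectors $Pc_a(i_{-a})$ and the tensor $Y\in(\mathbb F^Z)^{\otimes n}$ with entries
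$$Y(i_1,\dots,i_n)=\sum_{a=1}^n\big(P'c_a(i_{-a})\big)_{i_a}.$$
Its normalized length is
$$\ell_{j+1}=n(\ell_j-z_{j+1})+z_{j+1}.\tag{10}$$
The answer consists of the $E_s$-codewords of all $\Gamma/N_s$ groups of level $s$.

The separate axes force the interference from different subgroups to overlap, whichever messages are missing. The next lemma quantifies this.

**Lemma 3.** Let $x\in[d_j:\rho]$. If $T$ contains at most $x$ messages of each class of a $j$-group, then
$$\operatorname{codim}E_j[T]\ge z_j\Big(\frac{\rho-x}{\rho-d_j}\Big)^{N_j}L_j.$$

*Proof:* For $j=0$, this says that $\dim E_0[T]\le x$. The bound is preserved when a code is repeated.

For the step from $j$ to $j+1$, let $y=(\rho-x)/(\rho-d_{j+1})\in[0,1]$, and let $T_a$ be the part of $T$ in subgroup $a$. By induction, $E_j[T_a]$ has codimension at least $Zy^{N_j}$. By genericity,
$$\dim(E_j[T_a]\cap\ker P)=\big(\dim E_j[T_a]-K+Z\big)^+\le Z-Zy^{N_j}.$$
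So $X_a=P'(E_j[T_a]\cap\ker P)$ has codimension at least $Zy^{N_j}$ in $\mathbb F^Z$.

If a vector of $E_{j+1}[T]$ has all its $P$-parts equal to zero, then its tensor part lies in
$$\sum_{a=1}^n(\mathbb F^Z)^{\otimes(a-1)}\otimes X_a\otimes(\mathbb F^Z)^{\otimes(n-a)}.$$
The quotient of $(\mathbb F^Z)^{\otimes n}$ by this sum is $\bigotimes_a(\mathbb F^Z/X_a)$. It follows that
$$\operatorname{codim}E_{j+1}[T]\ge\big(Zy^{N_j}\big)^n=z_{j+1}\,y^{N_{j+1}}L_{j+1}.\qquad∎$$

**Lemma 4.** The tensor scheme satisfies the recovery and privacy requirements, and its download is at most $\Gamma\Phi$.

*Proof:* **Recovery:** Suppose the user knows an $E_{j+1}$-codeword of the $(j+1)$-group of $V$. In each subgroup $a$ that does not contain $V$, all her deficits equal $d_{j+1}$. Let $T_a$ be the set of messages she lacks there. Lemma 3 with $x=d_{j+1}$ gives $\dim E_j[T_a]\le K-Z$, so $P$ is injective on $E_j[T_a]$.

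She therefore recovers every codeword $c_a(i_{-a})$ of these subgroups and subtracts their contributions from $Y$. This reveals the $P'$-parts of the codewords of her own subgroup. Together with the $P$-parts, they determine these $E_j$-codewords. Descending from level $s$ to level $0$, she obtains all inner codewords of class $V$.

**Privacy:** The query has the form analyzed at the start of this section.

**Download:** Dividing (10) by $N_{j+1}$ gives
$$\frac{\ell_{j+1}-z_{j+1}}{N_{j+1}}=\frac{\ell_j-z_j}{N_j}+\frac{z_j-z_{j+1}}{N_j}.$$
Since $\ell_0=z_0$ and $z_{s+1}=0$, equation (5) yields $\ell_s/N_s=\Phi$. ∎

This completes the proof of Theorem 2.

### C. Sharpness of the Constant in Theorem 3

For $n\ge2$, take $\Gamma=n^2$, $u_0=n^2+1$, and $\mu\ge2u_0-1$. Let $n-1$ undesired classes have deficit $1$, and let the other $n^2-n$ have deficit $n+1$. Then $\rho=n^2+1$, $s=2$, $N_1=n$, and $N_2=n^2$.

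For $m\in[\Gamma]$ we have $\Psi(m)=n^2+n^2\max\{m,n\}$, so $D_{\rm sc}=n^2(n+1)$. With $\gamma_n=(1-1/n)^n$, we have $z_1=n^2$ and $z_2=n^2\gamma_n$. Theorem 2 and (5) give
$$\frac{D^*}{D_{\rm sc}}=\frac{1+n(1-\gamma_n)+\gamma_n}{n+1}\longrightarrow1-\frac1e.$$
This completes the proof of Theorem 3. ∎

## VI. Conclusion

When the server does not know which count belongs to which class, the download (1) can be reduced by an unbounded factor while the demand stays perfectly hidden. For equal class sizes, we found the best scalar-linear download for every type and showed that arbitrary codes improve on it by at most the sharp factor $e/(e-1)$. The exact capacity is not determined in general when the divisibility condition fails, or when $s\ge3$ and (4) fails. Our converses apply to one type at a time, so they do not exclude further savings from mixing types under a known prior.

## Appendix A: Proof of Lemma 1

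We use the following result and include its short proof.

**Claim 1 ([8]).** Among any $n+1$ subsets of an $n$-element set, with repetitions allowed, there are $r\ge1$ whose intersection has exactly $r-1$ elements.

*Proof:* We use induction on $n$. If one of the sets is empty, take that set alone. This covers $n=0$.

Otherwise, let $\deg(\theta)$ be the number of the sets that contain $\theta$. Summed over all incidences $\theta\in F$, the quantity $1/|F|$ gives $n+1$, while $1/\deg(\theta)$ gives at most $n$. So some incidence has $\deg(\theta)>|F|$. Choose $|F|$ other sets containing $\theta$, and apply induction to their intersections with $F-\theta$. Some $r$ of them share exactly $r-1$ elements of $F-\theta$. These sets and $F$ are $r+1$ sets with exactly $r$ common elements. ∎

Call $X\subseteq\mathcal M_v$ *blocked* if $g(\theta\mid T\cup(X-\theta))<1$ for every $\theta\in X$. By submodularity, a union of blocked sets is blocked.

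No blocked set has size $u_0$. Indeed, let $|X|=u_0$, and enlarge $T$ to a $v$-admissible set $T'$ with exactly $u_i^{(v)}$ elements in each class $i\ne v$. The user with side information $[f]\setminus(T'\cup X)$ decodes some $\theta\in X$. By (6), $g(\theta\mid T'\cup(X-\theta))=1$, and the same then holds with $T$ in place of $T'$.

Now let $y\in\mathcal M_v\setminus R$ satisfy $g(y\mid T\cup R)<1$. Choose a minimal $R_y\subseteq R$ with $g(y\mid T\cup R_y)<1$. The set $R_y+y$ is blocked. To see this, take $\theta\in R_y$ and put $C=T\cup(R_y-\theta)$. Minimality gives $g(y\mid C)=1$, so
$$g(\theta\mid C+y)=g(\theta\mid C)+g(y\mid C+\theta)-g(y\mid C)<1.$$

Suppose there are $u_0$ such indices $y$. Since $|R|<\rho\le u_0$, we can pad $R$ with dummy elements to a set $R'$ of size $u_0-1$. Apply Claim 1 to the sets $R'\setminus R_y$. It gives $r$ indices $y$ for which the union of the $R_y$ has size $u_0-r$. The union of the corresponding sets $R_y+y$ is blocked and has size $u_0$, a contradiction.

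For the last assertion, note that $|\mathcal M_v\setminus R|\ge\mu-\rho+1\ge u_0$ whenever $|R|<\rho$. Elements of increment one can therefore be added to $R$ until it has size $\rho$. ∎

## Appendix B: Proof of Lemma 2

Fix the list of slots. We prove the bounds with $\mathbb E\Lambda$ replaced by its conditional value given the list, and then average over the list.

For a set $\mathcal A$ of slots of levels below $s$, let $\nu(\mathcal A)$ be the expected number of leaders when only $\mathcal A$ is scanned. Let $\sigma=(v,j)$ be the first slot of $\mathcal A$. Put $\mathcal A'=\mathcal A-\sigma$, and let $\mathcal A''$ consist of the slots of $\mathcal A$ not covered by $v$. Then
$$\nu(\mathcal A)=(1-p_j)\,\nu(\mathcal A')+p_j\big(1+\nu(\mathcal A'')\big).\tag{11}$$
Call $\mathcal A$ *closed* if $(i,j)\in\mathcal A$ implies $(i,j')\in\mathcal A$ for all $j'<j$. If $\mathcal A$ is closed, so are $\mathcal A'$ and $\mathcal A''$.

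**Step 1: Choosing messages.** Go through the slots of levels below $s$ in reverse order. For $\sigma=(v,j)$, let the *block* $R_\sigma$ be a uniformly random $w_j$-subset of a *pool* $C_\sigma\subseteq\mathcal M_v$, defined as follows.

*Case (a).* Let $T_\sigma$ be the union of the blocks of the slots that come after $\sigma$ in the list and are not covered by $v$. This set is $v$-admissible. By (P), choose a $\rho$-set $C_\sigma$ with $g(C_\sigma\mid T_\sigma)=\rho$. Blocks of the same class may overlap. Put $\rho'=\rho$.

*Case (b).* At the outset, choose independent uniformly random $\rho$-sets $B_i\subseteq\mathcal M_i$. Let $C_\sigma$ be $B_v$ with the blocks of $(v,0),\dots,(v,j-1)$ removed, so that $|C_\sigma|=\rho-d_j$. Put $\rho'=(1-\varepsilon)\rho$.

Fix a $v$-admissible $T$ and reveal the elements of $B_v$ one at a time. By Lemma 1, each has increment one with conditional probability at least $1-\varepsilon$. Hence
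$$\mathbb E\,g(B_v\mid T)\ge(1-\varepsilon)\rho,\qquad \Pr[g(B_v\mid T)<\rho]\le\rho\varepsilon.\tag{12}$$

If (4) holds, then $\rho=u_0$. Let $\Pi$ be the product of binomial coefficients in (4). For each $v$, the set $\bigcup_{i\ne v}B_i$ has $\Pi$ maximal $v$-admissible subsets. Condition (4) gives $\Gamma\Pi\rho(\rho-1)\le\mu-\rho$, so $\Gamma\Pi\rho\varepsilon<1$. By the union bound, some choice of the $B_i$ has $g(B_v\mid T)=\rho$ for every $v$ and every $v$-admissible $T\subseteq\bigcup_iB_i$. Under (4), use this fixed choice instead and put $\rho'=\rho$.

In every case, $w_j/|C_\sigma|=p_j$.

**Step 2: The levels below $s$.** Write $R_{\mathcal A}=\bigcup_{\sigma\in\mathcal A}R_\sigma$. We show by induction on $|\mathcal A|$ that every closed $\mathcal A$ satisfies
$$\mathbb E\,g(R_{\mathcal A})\ge\rho'\nu(\mathcal A).\tag{13}$$
This is clear for $\mathcal A=\emptyset$. Otherwise, let $\sigma=(v,j)$ be the first slot of $\mathcal A$, and condition on $C_\sigma$ and on all blocks chosen before $R_\sigma$. By submodularity, the average of $g(X\cup R_{\mathcal A'})$ over the $w$-subsets $X$ of $C_\sigma$ is concave in $w$. Therefore
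$$\mathbb E\,g(R_{\mathcal A})\ge(1-p_j)\,\mathbb E\,g(R_{\mathcal A'})+p_j\,\mathbb E\,g(C_\sigma\cup R_{\mathcal A'}).$$

In case (a), $R_{\mathcal A''}\subseteq T_\sigma\cap R_{\mathcal A'}$, so
$$g(C_\sigma\cup R_{\mathcal A'})\ge g(C_\sigma\cup R_{\mathcal A''})\ge\rho+g(R_{\mathcal A''}).$$

In case (b), closedness gives $C_\sigma\cup R_{\mathcal A'}\supseteq B_v\cup R_{\mathcal A''}$. The set $R_{\mathcal A''}$ is $v$-admissible, lies in $\bigcup_{i\ne v}B_i$, and is independent of $B_v$. So (12) applies, or the property of the fixed choice under (4).

In every case, $\mathbb E\,g(C_\sigma\cup R_{\mathcal A'})\ge\rho'+\mathbb E\,g(R_{\mathcal A''})$. The induction hypothesis and (11) now give (13).

**Step 3: Level $s$.** Since $p_s=1$, the list determines the leaders $v_1,\dots,v_t$ of level $s$, numbered in order of selection. Let $\mathcal A$ be the closed set of lower slots covered by none of them. The conditional expectation of $\Lambda$ is $t+\nu(\mathcal A)$.

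Starting from $R_{\mathcal A}$, use (P) to add a $\rho$-set from each of the classes $v_t,v_{t-1},\dots,v_1$, in this order. When $v_a$ is treated, the current set is $v_a$-admissible, for the following reasons:

- It contains no message of the classes $v_1,\dots,v_a$.
- It contains exactly $\rho$ messages of each class $v_b$ with $b>a$. Since $v_a$ does not cover $(v_b,s)$, we have $u^{(v_a)}_{v_b}\ge\rho$.
- In every other class, it contains only blocks of slots that $v_a$ does not cover.

Each addition increases $g$ by $\rho$. By (13),
$$g([f])\ge\rho t+\mathbb E\,g(R_{\mathcal A})\ge\rho'\big(t+\nu(\mathcal A)\big).\qquad∎$$
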